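\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\supp}{\operatorname{supp}}

\title{Rigid Edges and the Blackwell Frontier\\ of Pairwise Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Zhao characterize the Blackwell frontier of pure graph-based privacy by strongly connected semi-chains. This paper characterizes the frontier for every privacy notion that is imposed edge by edge and preserved by garbling, including Gaussian, R\'enyi and concentrated differential privacy. A private signal is undominated if and only if the support of almost every posterior is connected by \emph{rigid} edges, where rigidity is decided by a two-state problem. For $f$-differential privacy, with any trade-off function and any finite connected graph, we also determine the smallest closed set of posteriors that suffices for all decision problems. The characterization of undominated signals extends to Pufferfish privacy, with a rank condition in place of connectivity.
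\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An agency that publishes information under a privacy guarantee seldom knows what its users will do with it. It can still avoid waste, by rejecting a signal whenever a strictly more informative one offers the same guarantee. The signals that survive this test form the Blackwell frontier. This paper determines that frontier for privacy notions that limit how well given pairs of states can be told apart.

The frontier is well understood for pure privacy, which bounds likelihood ratios by $e^\varepsilon$ along the edges of a graph. \citet[Lemma 1 and Theorem 1]{XZa} prove that a signal is undominated exactly when almost every posterior comes from a \emph{strongly connected semi-chain}. This means that the states are sorted into levels, no edge skips a level, the edges between levels connect all states, and the posterior on level $l$ is proportional to $e^{l\varepsilon}$ times the prior. Related descriptions are given by \citet{KOV16} and \citet{NPL} for local privacy, by \citet{SY} for differential privacy, and by \citet{FMPD} for metric privacy. The same level structures index the facets of symmetric edge polytopes \citep{HJM}.

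These privacy results rely on the constraint being imposed on each posterior separately. Many notions in current use instead restrict averages across posteriors. They are conditions on the functions
\[
 t\longmapsto \E\left(\frac{\mu(\theta_i)}{\mu_0(\theta_i)}-t\,\frac{\mu(\theta_j)}{\mu_0(\theta_j)}\right)^{+},
\]
where $\mu_0$ is the prior, $\mu$ is the random posterior and $(\theta_i,\theta_j)$ is an edge. There is then no fixed polytope of posteriors whose vertices give the frontier. For approximate privacy, \citet{KOV16} solve the two-state case, and \citet{RVKS} study extreme $(0,\delta)$-private channels with few states. \citet{PWXZ} express the optimum of a given persuasion problem under approximate or R\'enyi privacy as a constrained concavification. \citet{XZb} allow general constraints on a sensitive variable, and analyze their frontier in the ex-post and posterior-mean cases. Characterizing the frontier for further privacy notions is posed as a problem in \citet[Section 5]{XZa}. We know of no earlier solution for a general trade-off function, or for Gaussian, R\'enyi or concentrated privacy, once there are three states.

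Our first result solves the problem for all pairwise notions at once (Theorem~\ref{thm:signal}). Call a likelihood ratio $t$ rigid for an edge if the privacy constraint leaves no room to raise the function above at $t$. A private signal is undominated if and only if, almost surely, the edges whose realized ratio is rigid connect the support of the posterior. The signal may have a continuum of realizations, and the constraint may be nonconvex and may vary across edges.

Rigidity depends on the whole signal, so this does not yet say which posteriors occur on the frontier. Our second result answers that question for $f$-differential privacy, under which no edge may reveal more than a benchmark two-state experiment (Theorem~\ref{thm:posterior}). Roughly, a posterior occurs if and only if its edge ratios lie within the range of the benchmark's likelihood ratio, and the edges carrying values that the benchmark itself produces connect its support. When the benchmark is randomized response, this is the theorem of Xu and Zhao. The main difficulty is to place a given posterior in a signal that uses up the privacy allowance along a tree without exceeding it on any other edge.

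For R\'enyi and concentrated privacy we compute the rigid ratios explicitly (Proposition~\ref{prop:renyi}). As an application, we determine exactly when the Gaussian mechanism is undominated (Corollary~\ref{cor:gauss}). Theorem~\ref{thm:puffer} extends the first result to constraints on pairs of distributions over states.

\section{Graph-Based Privacy Standards}

\emph{Database.} The state lies in $\Theta=\{\theta_1,\dots,\theta_J\}$, $J\ge2$, and has a prior $\mu_0$ with full support. We identify $\theta_i$ with $i$. The protected pairs are the edges $ij$ of a connected simple graph $\G$ on $\Theta$.

\emph{Signals.} A signal $\pi$ assigns to each state a distribution $\pi_i$ on a standard Borel space. We represent a posterior $\mu$ by its \emph{likelihood vector} $x_i=\mu(\theta_i)/\mu_0(\theta_i)$, a point of
\[
 \cX:=\{x\in\R_+^J:\mu_0\cdot x=1\}.
\]
A signal induces a random $X\in\cX$ with $\E X=(1,\dots,1)$, and every such law comes from a signal. Probabilities and expectations are unconditional on the state, so $X_i$ is the density of $\pi_i$.

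\emph{Profiles.} A \emph{profile} is a function $t\mapsto\E(Y-tY')^+$ on $(0,\infty)$, where $Y,Y'\ge0$ have mean one \citep[cf.][]{BBG}. It is convex, continuous and lies between $(1-t)^+$ and $1$. The profile of $\pi$ on $ij$ is
\[
 U_{ij}(t):=\E(X_i-tX_j)^+=\sup_E\,\{\pi_i(E)-t\pi_j(E)\}.
\]
It determines the two-state experiment $(\pi_i,\pi_j)$ up to Blackwell equivalence. Since
\begin{equation}\label{eq:reverse}
 U_{ji}(t)=1-t+tU_{ij}(1/t),
\end{equation}
we may orient each edge as convenient. Write $U^\pi=(U_e)_{e\in\G}$, and order families of profiles pointwise.

\begin{definition}[Privacy Standard]\label{def:standard}
A privacy standard is a set $\cK$ of families $V=(V_e)_{e\in\G}$ of profiles such that
\begin{enumerate}
\item every family of profiles below a member of $\cK$ belongs to $\cK$;
\item $\cK$ is a product $\prod_e\cK_e$, or $\cK$ is convex.
\end{enumerate}
A signal $\pi$ is private if $U^\pi\in\cK$.
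\end{definition}

Condition 1 is the post-processing axiom \citep[see][]{KL}. The product case therefore covers every edge-by-edge notion that is preserved by garbling. The convex case also allows edges to share a budget. Two classes will be studied in detail.

For the first, put $\beta(s):=\frac{2}{1+s}(s,1)$ and $\beta(\infty):=(2,0)$.

\begin{definition}[Benchmark]
A benchmark is a probability measure $\nu$ on $[0,\infty]$ that is invariant under $s\mapsto1/s$ and is not concentrated at $1$. It represents the two-state experiment whose outcome $s$ has the pair of densities $\beta(s)$ with respect to $\nu$. Its profile is
\[
 F(t):=\int\big((1,-t)\cdot\beta(s)\big)^+\,\nu(ds).
\]
A signal is $\nu$-private if $U_e\le F$ for every edge $e$.
\end{definition}

This is $f$-differential privacy \citep{DRS} on $\G$, with $\nu$ the law of the benchmark's likelihood ratio under a uniform prior. Symmetry loses no generality on an undirected graph, and it gives $F(t)=1-t+tF(1/t)$. Pure $\varepsilon$-privacy corresponds to equal masses at $e^{\varepsilon}$ and $e^{-\varepsilon}$.

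For the second class, let $R_{ij}(\alpha):=\E X_i^\alpha X_j^{1-\alpha}$ for $\alpha>1$, so that $\frac1{\alpha-1}\ln R_{ij}(\alpha)$ is the R\'enyi divergence $D_\alpha(\pi_i\|\pi_j)$. Tonelli's theorem gives the standard formula \citep[cf.][]{SV}
\begin{equation}\label{eq:renyi}
 R_{ij}(\alpha)=\alpha(\alpha-1)\int_0^\infty t^{\alpha-2}U_{ij}(t)\,dt\in[1,\infty].
\end{equation}

\begin{definition}[R\'enyi Standard]
Given a nonempty set $\mathcal A\subseteq(1,\infty)$ and a function $\rho:\mathcal A\to(0,\infty)$, the R\'enyi standard requires $D_\alpha(\pi_i\|\pi_j)\le\rho(\alpha)$ for all $\alpha\in\mathcal A$ and both orientations of every edge.
\end{definition}

A single order gives R\'enyi differential privacy \citep{Mir}. The choice $\mathcal A=(1,\infty)$, $\rho(\alpha)=\rho_0\alpha$ gives $\rho_0$-concentrated differential privacy \citep{BS}.

\subsection{Blackwell Frontier}

Write $\pi\preceq\pi'$ if $\pi$ is a garbling of $\pi'$. We use the following facts from \citet{Bla}. The relation $\pi\preceq\pi'$ holds if and only if $\E\varphi(X)\le\E\varphi(X')$ for all continuous convex $\varphi$ on $\cX$, and if and only if $X$ and $X'$ can be coupled so that $\E[X'\mid X]=X$. For two-state experiments, it holds if and only if the profiles are ordered.

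A private signal $\pi$ is \emph{undominated} if every private $\pi'\succeq\pi$ also satisfies $\pi'\preceq\pi$. The frontier is the set of undominated private signals.

\begin{lemma}\label{lem:exist}
Suppose $\cK$ contains every family of profiles that is a pointwise limit of its members. Then each private signal is a garbling of a frontier signal.
\end{lemma}

Benchmark standards satisfy this hypothesis. So do R\'enyi standards, by \eqref{eq:renyi} and Fatou's lemma.

\subsection{Notation}

A set of edges \emph{connects} $x\in\cX$ if those with both ends in $\supp x:=\{i:x_i>0\}$ form a connected graph on $\supp x$. A single vertex counts as connected. The \emph{ratio} of a nonzero pair $(z,z')\in\R_+^2$ is $z/z'\in[0,\infty]$.

\begin{definition}[Rigid Edge]\label{def:rigid}
For a private signal $\pi$, the set of rigid ratios of an edge $e$ is
\[
 Z_e:=\{t\in(0,\infty): V_e(t)=U_e(t)\text{ for all }V\in\cK\text{ with }V\ge U^\pi\}.
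\]
The edge $ij$ is rigid at $x$ if $x_i,x_j>0$ and $x_i/x_j\in Z_{ij}$.
\end{definition}

The set $Z_e$ is closed in $(0,\infty)$, and by \eqref{eq:reverse} rigidity at $x$ does not depend on the orientation. The families $V$ are not required to come from a signal on $\Theta$. For a product standard, $Z_e$ therefore depends only on $U_e$ and $\cK_e$. For a benchmark,
\begin{equation}\label{eq:contact}
 Z_e=\{t:U_e(t)=F(t)\}.
\end{equation}

\begin{definition}[Admissible and Regular Ratios]
Let $\nu$ be a benchmark and $M:=\max\supp\nu\in(1,\infty]$. A ratio is admissible if it lies in $(1/M,M)$ or is an atom of $\nu$. It is regular if it is an atom of $\nu$ or is a limit of points of $\supp\nu$ both strictly from below and strictly from above. A vector $y\in\R_+^J$ is admissible if, for each edge $ij$, the pair $(y_i,y_j)$ is zero or has an admissible ratio.
\end{definition}

Only countably many points of $\supp\nu$ fail to be regular, and none of them is an atom. Hence $\nu$-almost every ratio is regular.

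\section{Undominated Signals and Their Posteriors}

We first record why a rigid ratio restricts further disclosure. If extra information leaves a profile unchanged at $t$, then it cannot move the likelihood ratio across $t$ or away from $t$.

\begin{lemma}\label{lem:barrier}
Let $X,X'\in\cX$ satisfy $\E[X'\mid X]=X$, and let $c\in\R^J$ satisfy $\E(c\cdot X')^+=\E(c\cdot X)^+$. Then, almost surely, $c\cdot X\ge0$ implies $c\cdot X'\ge0$, and $c\cdot X\le0$ implies $c\cdot X'\le0$.
\end{lemma}

This is the equality case of Jensen's inequality. Its use as a barrier is familiar from martingale transport on the line \citep{BJ}. We show that such barriers, taken edge by edge, are the only obstacle to disclosing more.

\subsection{Connection Between Undominated Signals and Rigid Edges}

\begin{theorem}\label{thm:signal}
Under any privacy standard, a private signal is undominated if and only if, almost surely, the edges that are rigid at $X$ connect $X$.
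\end{theorem}

If the rigid edges connect $X$, a private refinement must keep all of their ratios, and these determine $X$. If they do not, one can reveal a little more about which component contains the state. This affects only edges that have room to spare near their realized ratios.

The criterion cannot be checked from the posteriors alone, without their probabilities and the privacy level. Let $\G$ be a triangle, and take six realizations whose conditional probabilities in the three states are the permutations of $(1,2,4)/14$. Then $U_{ij}(2)=1/7$ and $U_{ij}(4)=0$ for all $i\ne j$. Under $(\ln2,\delta)$-privacy, $F(t)=\delta$ for $t\ge2$. At $\delta=1/7$ the ratio $2$ is rigid and the signal is undominated. At any larger $\delta$, no realized ratio is rigid and the signal is dominated.

Condition 2 of Definition~\ref{def:standard} cannot be dropped. On a triangle, allow at most one edge to be informative. The uninformative signal is then the only private one, and so it is undominated, yet every $Z_e$ is empty.

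\subsection{Connection Between Frontier Posteriors and the Benchmark}

Fix a benchmark $\nu$ and define
\[
 \cN_\G^\nu:=\{x\in\cX: x\text{ is admissible, and the edges with regular ratio connect }x\}.
\]
This set takes over the role of the strongly connected semi-chains. Its definition does not refer to any signal.

\begin{theorem}\label{thm:posterior}
For every connected graph $\G$ and benchmark $\nu$, the following hold under $\nu$-privacy.
\begin{enumerate}
\item Every frontier signal satisfies $\Prob(X\in\cN_\G^\nu)=1$.
\item For every $x\in\cN_\G^\nu$ and every neighborhood $O$ of $x$, some frontier signal satisfies $\Prob(X\in O)>0$.
\item Some frontier signal satisfies $\Prob(X=x)>0$ if and only if $x$ is admissible and is connected by the edges whose ratios are atoms of $\nu$.
\end{enumerate}
\end{theorem}

In particular, the masses that $\nu$ assigns do not matter here. Only its support and the location of its atoms do. The next corollary gives the meaning of $\cN_\G^\nu$ for a decision maker who chooses a private signal and then an action to maximize expected utility.

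\begin{corollary}\label{cor:minimal}
Let $C\subseteq\cX$ be closed. Every decision problem with finitely many actions has an optimal $\nu$-private signal with $\Prob(X\in C)=1$ if and only if $\cN_\G^\nu\subseteq C$.
\end{corollary}

To prove parts 2 and 3 we must build a signal that induces $x$ and makes the relevant ratios rigid. Following \citet{XZa}, call a partition $(A,B)$ of $\Theta$ a strongly connected 2-semi-chain if its \emph{crossing edges}, the edges $ab$ with $a\in A$ and $b\in B$, connect $\Theta$. Running the benchmark on the question ``$A$ or $B$?'' gives profile $F$ on every crossing edge. This signal has no slack on those edges, including the ones that close cycles. An arbitrary admissible posterior can nevertheless be inserted while equality is kept at finitely many prescribed ratios.

\begin{lemma}[Insertion]\label{lem:insert}
Let $(A,B)$ be a strongly connected 2-semi-chain and $\Gamma\subset(1/M,M)$ a finite set of regular ratios. Let $x\in\cX$ be admissible, and suppose that every crossing-edge ratio $x_a/x_b$ that lies in $\Gamma$ is an atom of $\nu$. Then some $\nu$-private signal with finitely many realizations satisfies $\Prob(X=x)>0$ and
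\[
 U_{ab}(\gamma)=F(\gamma)\quad\text{for every crossing edge $ab$ and every }\gamma\in\Gamma.
\]
\end{lemma}

The proof adds further realizations until all crossing edges draw equally on each part of the benchmark. On a complete graph one could use the permutations of $x$ within $A$ and within $B$. On a general graph these need not be admissible. We therefore apply the permutations only near two-level vectors, and reach $x$ by a separation argument.

Theorem~\ref{thm:posterior} needs the same benchmark on all edges. On a triangle, bound total variation by $0.1$ on edges $12$ and $23$, and by $0.9$ on edge $13$. All three benchmarks have atoms $0,1,\infty$. The triangle inequality gives $U_{13}(1)\le0.2$, so $1\notin Z_{13}$. By Theorem~\ref{thm:signal}, the vector proportional to $(1,0,1)$ has probability zero under every frontier signal.

\subsection{From Graphs to Pairs of Distributions}

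In the Pufferfish framework of \citet{KM}, the objects to be kept indistinguishable are distributions over states, obtained by conditioning a prior on two secrets. Consider any finite list of pairs $e=(p_e,q_e)$ in $\Delta(\Theta)$, and put
\[
 U_e(t):=\E\big((p_e-tq_e)\cdot X\big)^+,\qquad r_e(x):=\frac{p_e\cdot x}{q_e\cdot x}.
\]
Privacy standards and the sets $Z_e$ are defined as before. The pair $e$ is rigid at $x$ if $p_e\cdot x>0$, $q_e\cdot x>0$ and $r_e(x)\in Z_e$. Let $L(x)$ be the space of all $v\in\R^J$ that vanish outside $\supp x$ and satisfy
\[
 \big(p_e-r_e(x)q_e\big)\cdot v=0\quad\text{for every $e$ that is rigid at }x.
\]
It always contains $x$.

\begin{theorem}\label{thm:puffer}
Under any privacy standard on a finite list of pairs of distributions, a private signal is undominated if and only if $\dim L(X)=1$ almost surely.
\end{theorem}

For example, let the secrets be the cells of a partition of $\Theta$, and let $p_e,q_e$ be conditionals of $\mu_0$ on cells. The condition then says that $\supp X$ contains at most one state from each cell, and that the rigid pairs connect the cells it meets. This agrees with the structure found for one sensitive variable by \citet{StY} and \citet{XZb}. Theorem~\ref{thm:puffer} also covers overlapping sensitive variables and several priors.

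\section{Differential Privacy}

We now specialize to the usual variants of differential privacy. The statements hold on every connected graph. In particular they hold on the differential graph, which joins databases that differ in one record.

\subsection{Benchmark Case}

Let $\varepsilon>0$. For an integer-valued function $h$ on the states, call $|h_i-h_j|$ the jump of the edge $ij$. Reading off the regular ratios gives $\cN_\G^\nu$ in each of the following cases.

\emph{Pure privacy.} The regular ratios are $e^{\pm\varepsilon}$. Thus $x\propto e^{\varepsilon h}$, all jumps are at most $1$, and the edges with jump $1$ connect $\Theta$. These are the strongly connected semi-chains. Both ratios are rigid for every private signal, because $F(t)=(1-t)^+$ there. Theorems~\ref{thm:signal} and~\ref{thm:posterior} therefore recover the characterization of \citet{XZa}.

\emph{Composed privacy.} The exact guarantee of $k$ uses of pure privacy is $k$-fold randomized response \citep{KOV15}. Its atoms are $e^{j\varepsilon}$ for $j=-k,-k+2,\dots,k$. Thus $x\propto e^{\varepsilon h}$, all jumps are at most $k$, and the edges whose jump has the parity of $k$ connect $\Theta$.

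\emph{Approximate privacy.} For $0<\delta<1$, the $(\varepsilon,\delta)$ benchmark has atoms $0,e^{\pm\varepsilon},\infty$ \citep{KOV15}. Thus $x\propto e^{\varepsilon h}$ on its support, the edges with jump $1$ connect that support, and other jumps are unrestricted.

\emph{Laplace benchmark.} For two standard Laplace laws at distance $\varepsilon$, every ratio in $[e^{-\varepsilon},e^\varepsilon]$ is regular. Hence $\cN_\G^\nu$ is the entire polytope of posteriors allowed by pure $\varepsilon$-privacy. Its vertices suffice under pure privacy, but under this stricter standard no proper closed subset does.

\emph{Gaussian benchmark.} The standard of $\Delta$-Gaussian privacy uses the pair $N(0,1)$, $N(\Delta,1)$. All ratios in $(0,\infty)$ are regular and none is an atom. Hence $\cN_\G^\nu$ consists of all positive vectors in $\cX$, and every frontier signal has an atomless distribution of posteriors.

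\subsection{R\'enyi Case}

For a signal that is private under a R\'enyi standard, define the slack and the threshold of an oriented edge by
\[
 \sigma_{ij}(\alpha):=\frac{e^{(\alpha-1)\rho(\alpha)}-R_{ij}(\alpha)}{\alpha(\alpha-1)},\qquad
 \tau_{ij}:=\sup\Big\{t>0:\inf_{\alpha\in\mathcal A}\sigma_{ij}(\alpha)\,t^{-\alpha}>0\Big\},
\]
with $\sup\emptyset=0$.

\begin{proposition}\label{prop:renyi}
Under a R\'enyi standard, a private signal is undominated if and only if, almost surely, $\Theta$ is connected by the edges with $X_i/X_j\ge\tau_{ij}$ or $X_j/X_i\ge\tau_{ji}$. The thresholds take the following values.
\begin{enumerate}
\item For a single order $\alpha$, $\tau_{ij}=0$ if $D_\alpha(\pi_i\|\pi_j)=\rho(\alpha)$, and $\tau_{ij}=\infty$ otherwise.
\item For $\rho_0$-concentrated privacy, $\tau_{ij}=0$ if $D_\alpha(\pi_i\|\pi_j)=\rho_0\alpha$ for some $\alpha\in[1,\infty)$, where $D_1$ is relative entropy. Otherwise $\tau_{ij}=\liminf_{\alpha\to\infty}\sigma_{ij}(\alpha)^{1/\alpha}$.
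\end{enumerate}
\end{proposition}

With one order, a signal is thus undominated exactly when the edges on which the constraint binds connect $\Theta$. The same is true under concentrated privacy for signals with finitely many realizations, since the limit in part 2 is then infinite.

\begin{corollary}\label{cor:gauss}
Let $g:\Theta\to\R^d$ have sensitivity $\Delta:=\max_{ij\in\G}\|g(\theta_i)-g(\theta_j)\|_2>0$, and let $\pi$ release $g(\theta)+N(0,I_d)$. Consider $\Delta$-Gaussian privacy, $(\Delta^2/2)$-concentrated privacy, or R\'enyi privacy of order $\alpha$ with bound $\alpha\Delta^2/2$. In each case, $\pi$ is undominated if and only if the edges with $\|g(\theta_i)-g(\theta_j)\|_2=\Delta$ connect $\Theta$.
\end{corollary}

On the differential graph, a noisy histogram and a noisy sum of binary records are therefore undominated. A noisy sum of records in $\{0,1,2\}$ is dominated, because only changes between $0$ and $2$ attain the sensitivity.

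\section{Discussion and Future Work}

Connectivity governs the Blackwell frontier under every pairwise privacy standard. The choice of standard enters only through the rigid ratios. Pure privacy is special because the ratios that matter are rigid for every private signal, so that its frontier can be described one posterior at a time.

Three questions remain. First, the proofs use a finite state space and finitely many protected pairs. With infinitely many, the slack may tend to zero across a cut, and a quantitative form of connectivity may be needed. Second, Theorem~\ref{thm:signal} allows different benchmarks on different edges, but we have no analogue of Theorem~\ref{thm:posterior} in that case. Third, constraints on three or more states jointly, such as bounds on channel capacity, are not functions of pairwise profiles and are not treated here.

\appendix
\section{Proofs}

Whenever $\E[X'\mid X]=X$, we have $\supp X'\subseteq\supp X$ almost surely, and
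\begin{equation}\label{eq:pyth}
 \E\|X'\|^2=\E\|X\|^2+\E\|X'-X\|^2 .
\end{equation}
Hence the two signals are Blackwell equivalent if and only if $X'=X$ almost surely.

\subsection*{Proofs of Lemmas~\ref{lem:exist} and~\ref{lem:barrier}}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\pi$ be private. Consider the laws on $\cX$ of private signals that dominate $\pi$. The mean, each value $U_e(t)$, and each $\E\varphi(X)$ with $\varphi$ continuous are weakly continuous in the law. So this nonempty set is weakly closed, and hence compact. A member that maximizes $\E\|X\|^2$ is undominated by \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Jensen's inequality gives $\E[(c\cdot X')^+\mid X]\ge(c\cdot X)^+$. Both sides have the same expectation, so they agree almost surely. Subtracting $\E[c\cdot X'\mid X]=c\cdot X$ gives the same identity for negative parts. Thus, almost surely, $(c\cdot X')^+$ vanishes where $(c\cdot X)^+$ does, and likewise for negative parts.
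\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:signal} and~\ref{thm:puffer}}

\begin{proof}[Proof of Theorem~\ref{thm:puffer}]
``If''. Let $\pi'\succeq\pi$ be private, with $\E[X'\mid X]=X$. Then $U^{\pi'}\in\cK$ and $U^{\pi'}\ge U^\pi$, so the two profiles of $e$ agree on $Z_e$. Lemma~\ref{lem:barrier} therefore applies to $c=p_e-tq_e$ for each $t\in Z_e$.

Choose a countable dense set $Z_e^0\subseteq Z_e$ that includes the countably many points of $Z_e$ that are isolated on at least one side. Outside one null set, the conclusion of Lemma~\ref{lem:barrier} holds for all $e$ and all $t\in Z_e^0$. Suppose $e$ is rigid at $X$, with ratio $r$. There are sequences $t_n\le r\le t_n'$ in $Z_e^0$, possibly constant, that converge to $r$. Since $(p_e-t_nq_e)\cdot X\ge0\ge(p_e-t_n'q_e)\cdot X$, the same inequalities hold for $X'$. In the limit, $(p_e-rq_e)\cdot X'=0$.

Hence $X'\in L(X)$ almost surely. As $L(X)$ is spanned by $X$ and $\mu_0\cdot X'=\mu_0\cdot X=1$, we get $X'=X$.

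``Only if''. Suppose $\dim L(X)\ge2$ with positive probability. There are finitely many possible supports and sets of rigid pairs, and each $Z_e$ is closed. So there is a Borel set $E\subseteq\cX$ with $\Prob(X\in E)>0$ on which $\dim L\ge2$, the support is constant, and the set of rigid pairs is constant. Pick $x^\circ\in E$ such that $\Prob(X\in E\cap O)>0$ for every neighborhood $O$ of $x^\circ$. Almost every point of $E$ has this property.

For $x\in E$, choose $v(x)\in L(x)$ with
\[
 v(x)\ne0,\qquad \mu_0\cdot v(x)=0,\qquad |v_i(x)|\le x_i\ \text{ for all }i.
\]
For a Borel choice, project the coordinate vectors orthogonally onto the nonzero space $L(x)\cap\mu_0^\perp$, take the first nonzero projection, and rescale it.

Call $e$ \emph{loose} if, on $E$, both $p_e\cdot x$ and $q_e\cdot x$ are positive and $e$ is not rigid. For each loose $e$, some $V^e\in\cK$ satisfies $V^e\ge U^\pi$ and $V^e_e(r_e(x^\circ))>U_e(r_e(x^\circ))$. We combine these into one $V\in\cK$ with $V\ge U^\pi$. If $\cK$ is a product, take $V_e=V^e_e$ for loose $e$ and $V_e=U_e$ otherwise. If $\cK$ is convex, average $U^\pi$ and the families $V^e$. By continuity, there are $\zeta\in(0,1)$ and open intervals $I_e\ni r_e(x^\circ)$ such that
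\begin{equation}\label{eq:room}
 V_e-U_e\ge\zeta\ \text{ on }I_e,\quad\text{for every loose }e.
\end{equation}

For $|s|\le\kappa<1$, replacing $x$ by $x+sv(x)$ changes a loose ratio by a factor of at most $(1+\kappa)/(1-\kappa)$. Intersect $E$ with a small neighborhood of $x^\circ$ and take $\kappa>0$ small. Then $r_e(x+sv(x))\in I_e$ for all loose $e$, all $x\in E$ and all $|s|\le\kappa$.

Put $\eta:=\zeta\min_i\mu_0(\theta_i)$. Independently of $X$, let $\xi$ equal $\kappa$ or $-\kappa$ with probability $\eta/2$ each, and $0$ otherwise. Set $X'=X+\xi v(X)$ if $X\in E$, and $X'=X$ otherwise. Then $X'\in\cX$ and $\E[X'\mid X]=X$. By \eqref{eq:pyth}, the corresponding signal $\pi'$ strictly dominates $\pi$.

It remains to show that $\pi'$ is private. The value $U_e(t)$ is unchanged if, for each $x\in E$, the affine function
\[
 s\longmapsto(p_e-tq_e)\cdot(x+sv(x))
\]
has constant weak sign on $[-\kappa,\kappa]$. This happens in each of three cases.
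\begin{itemize}
\item If $e$ is rigid on $E$, the function equals $(r_e(x)-t)\,q_e\cdot(x+sv(x))$.
\item If $p_e\cdot x=0$ or $q_e\cdot x=0$ on $E$, that term stays zero, since $v(x)$ vanishes outside $\supp x$.
\item If $e$ is loose and $t\notin I_e$, the ratio stays on one side of $t$.
\end{itemize}
In the remaining case, $e$ is loose and $t\in I_e$. There the profile increases by at most $\eta\max_{x\in\cX}p_e\cdot x\le\zeta$. By \eqref{eq:room}, $U^{\pi'}\le V$, so $\pi'$ is private.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
For an edge $e=ij$, let $p_e$ and $q_e$ be the point masses at $\theta_i$ and $\theta_j$. The equation of a rigid edge reads $v_i/x_i=v_j/x_j$. Thus $\dim L(x)$ is the number of components of the graph of rigid edges on $\supp x$, and Theorem~\ref{thm:puffer} applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:posterior}}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
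\emph{Step 1: cutting the benchmark into cells.}
Write $\Gamma=\{\gamma_1<\dots<\gamma_{n-1}\}$, with $n=1$ if $\Gamma$ is empty. Put $\gamma_0=1/M$, $\gamma_n=M$ and $I_k=[\gamma_{k-1},\gamma_k]$. Let $\nu_k$ be the restriction of $\nu$ to $I_k$, with any atom in $\Gamma$ halved, so that $\nu=\sum_k\nu_k$. The points of $\Gamma$ are regular and $\gamma_0,\gamma_n\in\supp\nu$. Hence both endpoints of $I_k$ belong to $\supp\nu_k$. It follows that
\[
 m_k:=\int\beta\,d\nu_k
\]
has its ratio strictly between $\gamma_{k-1}$ and $\gamma_k$. Also $\sum_km_k=(1,1)$.

Let $C_k$ be the convex cone of pairs $\int\psi\beta\,d\nu_k$, where $\psi\ge0$ is bounded and Borel. It contains every $z\in\R_+^2$ whose ratio is strictly between $\gamma_{k-1}$ and $\gamma_k$. Indeed, indicators of small neighborhoods of the two endpoints give nonzero pairs with ratios on either side of that of $z$. It also contains every $z$ whose ratio is an atom of $\nu$ in $I_k$, by using the indicator of that atom. In the same way, the cone $C$ defined with $\nu$ in place of $\nu_k$ contains every pair with an admissible ratio.

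Let $z^1,\dots,z^N\in C_k$ be represented by $\psi_1,\dots,\psi_N$, and suppose $\eta\sum_l\psi_l\le1$. Relabel the outcome $s$ as $l$ with probability $\eta\psi_l(s)$, and give it one further label otherwise. This garbles the part $\nu_k$ of the benchmark into outcomes with probability pairs
\begin{equation}\label{eq:garble}
 \eta z^1,\ \dots,\ \eta z^N,\ m_k-\eta\textstyle\sum_lz^l .
\end{equation}
The same holds for $C$, $\nu$ and $(1,1)$ in place of $C_k$, $\nu_k$ and $m_k$.

\emph{Step 2: balancing the crossing edges.}
Let $Y$ be the set of admissible $y\in\R_+^J$ all of whose crossing-edge ratios in $\Gamma$ are atoms. It contains $x$ and is closed under positive scaling. For a pair $z$ with admissible ratio, let $k(z)$ be the least $k$ such that $I_k$ contains that ratio, and put $k(0)=1$. For a crossing edge $e=ab$, write $y_e=(y_a,y_b)$. Step 1 gives $y_e\in C_{k(y_e)}$ for $y\in Y$.

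We claim that there are $y^1=x,y^2,\dots,y^N\in Y$ and $c_1,\dots,c_n\in\R^2$ such that
\begin{equation}\label{eq:balance}
 \sum_{l:\,k(y^l_e)=k}y^l_e=c_k\quad\text{for every $k$ and every crossing edge }e.
\end{equation}
Let $\Psi(y)$ be the array, indexed by crossing edges $e$ and cells $k$, whose entry is $y_e$ if $k=k(y_e)$ and $0\in\R^2$ otherwise. Let $D$ be the space of arrays that do not depend on $e$, and let $Q$ be the convex cone generated by $D$ and $\Psi(Y)$. Since $\Psi$ is positively homogeneous, the claim is that $-\Psi(x)\in Q$.

It is enough to show that every linear functional that is nonnegative on $Q$ vanishes on $Q$. In that case the closure of $Q$ is a linear subspace, by separation. A finite-dimensional convex set has the same relative interior as its closure, so $Q$ is that subspace, and it contains $-\Psi(x)$.

Such a functional vanishes on $D$. Its coefficients $g_{e,k}\in\R^2$ thus satisfy $\sum_eg_{e,k}=0$ for every $k$, and
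\[
 \Phi(y):=\sum_eg_{e,k(y_e)}\cdot y_e\ge0\quad\text{for all }y\in Y.
\]
Call a positive vector $y$ \emph{generic} if $y_a/y_b\notin\Gamma$ for all $a\in A$ and $b\in B$, adjacent or not. For $t\in(1/M,M)$, let $O_t$ be a small open cube centered at the vector equal to $t$ on $A$ and $1$ on $B$. Since $t$, $1/t$ and $1$ lie in $(1/M,M)$, the generic points of $O_t$ belong to $Y$. The set of these points is invariant under permutations of coordinates within $A$ and within $B$. At such a point $y$, the average of $\Phi$ over all these permutations is
\[
 \frac1{|A||B|}\sum_{a\in A,\,b\in B}\Big(\sum_eg_{e,k(y_a,y_b)}\Big)\cdot(y_a,y_b)=0 .
\]
All the values being averaged are nonnegative. Hence $\Phi=0$ at every generic point of $O_t$.

Now fix $1\le k<n$ and a crossing edge $e=ab$. The hyperplanes $\{y_{a'}=\gamma y_{b'}\}$, for $a'\in A$, $b'\in B$ and $\gamma\in\Gamma$, are distinct. So $O_{\gamma_k}$ contains a point that lies on $\{y_a=\gamma_ky_b\}$ and on none of the others. Near that point, $\Phi$ is given by one linear function on each side of the hyperplane, and the two differ by $(g_{e,k+1}-g_{e,k})\cdot y_e$. Each vanishes on an open set, so both are zero and $g_{e,k+1}=g_{e,k}$.

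Thus $\Phi$ is the restriction to $Y$ of a single linear function. That function vanishes on the generic points of $O_1$, so it is zero. This proves \eqref{eq:balance}.

\emph{Step 3: the signal.}
For small $\eta>0$, the pair $m_k-\eta c_k$ is positive and has its ratio in $I_k$. Let $w^k\in\R^J_+$ equal its first coordinate on $A$ and its second on $B$. Consider $N+n$ realizations whose vectors of conditional probabilities are
\[
 \eta y^1,\dots,\eta y^N,\ w^1,\dots,w^n .
\]
By \eqref{eq:balance}, their sum equals $\sum_km_k=(1,1)$ on each crossing edge. Every state lies on a crossing edge, so they define a signal. The first realization has probability $\eta$ and likelihood vector $x$.

Let $e$ be a crossing edge. Group $w^k$ with the realizations $\eta y^l$ for which $k(y_e^l)=k$. On $e$, this group has the form \eqref{eq:garble}. For small $\eta$, the experiment on $e$ is therefore a garbling of the benchmark, and $U_e\le F$. Moreover, the nonzero pairs of group $k$ have ratios in $I_k$ and sum to $m_k$. Hence, for $1\le j<n$,
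\[
 U_e(\gamma_j)=\sum_{k>j}(1,-\gamma_j)\cdot m_k=F(\gamma_j).
\]

Let $ij$ be an edge inside $A$ or inside $B$. Every $w^k$ has ratio $1$ on $ij$, so merging these realizations does not change $U_{ij}$. The pairs $(y^l_i,y^l_j)$ lie in $C$. For small $\eta$, the merged experiment is a garbling of the benchmark, by the version of \eqref{eq:garble} for $\nu$. Thus $U_{ij}\le F$. Only finitely many upper bounds on $\eta$ were used, so one $\eta>0$ meets them all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
\emph{Part 1 and ``only if'' in part 3.}
Let $\pi$ be $\nu$-private and fix an edge $ij$. On $(0,\infty)$, define the measures
\[
 \lambda(S):=\E\big[X_j;\ X_j>0,\ X_i/X_j\in S\big],\qquad \bar\nu(ds):=\frac{2}{1+s}\,\nu(ds).
\]
A set $S$ is $\lambda$-null exactly when the ratio falls in $S$ with probability zero. We have
\begin{align*}
 U_{ij}(t)&=\E[X_i;X_j=0]+\int(s-t)^+\lambda(ds),\\
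 F(t)&=2\nu(\{\infty\})+\int(s-t)^+\bar\nu(ds).
\end{align*}
The function $H:=F-U_{ij}$ is nonnegative, and its zero set is $Z_{ij}$ by \eqref{eq:contact}. At a zero $t$, the one-sided derivatives satisfy $H'(t-)\le0\le H'(t+)$. Their difference is $\bar\nu(\{t\})-\lambda(\{t\})$, so
\begin{equation}\label{eq:atom}
 \lambda(\{t\})\le\bar\nu(\{t\})\quad\text{for all }t\in Z_{ij}.
\end{equation}

On a component $I$ of $(0,\infty)\setminus\supp\nu$, the function $H$ is concave and nonnegative. If it has a zero in $I$, it vanishes on $I$, and then $\lambda(I)=0$. There are countably many components, so $\lambda(Z_{ij}\setminus\supp\nu)=0$. The nonregular points of $\supp\nu$ are countable and are not atoms of $\nu$. By \eqref{eq:atom}, those in $Z_{ij}$ form a $\lambda$-null set. Hence, almost surely, every edge that is rigid at $X$ has a regular ratio.

Next we check admissibility. If $M<\infty$, then $U_{ij}(M)=F(M)=0$. So $X_i\le MX_j$ almost surely, and by \eqref{eq:atom} the ratio $M$ has positive probability only if it is an atom of $\nu$. If $M=\infty$, letting $t\to\infty$ gives $\E[X_i;X_j=0]\le2\nu(\{\infty\})$, so the ratio $\infty$ has positive probability only if it is an atom. Exchanging $i$ and $j$ handles the lower end. Thus $X$ is admissible almost surely.

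Part 1 now follows from Theorem~\ref{thm:signal}. If a frontier signal has $\Prob(X=x)>0$, then $x$ is admissible and is connected by rigid edges. Their ratios are atoms of $\nu$ by \eqref{eq:atom}.

\emph{Part 2 and ``if'' in part 3.}
Let $x\in\cN_\G^\nu$. Choose a tree $T\subseteq\G$ with vertex set $\supp x$ whose edges have regular ratios. For part 3, choose it so that these ratios are atoms. Extend $T$ to a spanning tree of $\G$, and let $(A,B)$ be the two color classes of that tree. This is a strongly connected 2-semi-chain.

For $e=ab\in T$ with $a\in A$, put $r_e=x_a/x_b$. Fix $h>0$. If $r_e$ is an atom, set $\ell_e=u_e=r_e$. Otherwise $r_e\in(1/M,M)$, and all open intervals ending at $r_e$ have positive $\nu$-measure. We can then choose regular ratios $\ell_e<r_e<u_e$ in $(1/M,M)$ that are within $h$ of $r_e$ and differ from all edge ratios of $x$. Apply Lemma~\ref{lem:insert} with
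\[
 \Gamma=\{\ell_e,u_e:e\in T\}\cap(1/M,M).
\]
We obtain a private signal $\pi^0$ with $\Prob(X^0=x)>0$ whose profile on each $e\in T$ equals $F$ at $\ell_e$ and $u_e$. For a point outside $\Gamma$ this equality is automatic: the point is $M$ or $1/M$, where $F(t)=(1-t)^+$ is the least value that a profile can take.

By Lemma~\ref{lem:exist}, some frontier signal $\pi$ dominates $\pi^0$. Couple them so that $\E[X\mid X^0]=X^0$. Since $U^{\pi^0}_e\le U^\pi_e\le F$, Lemma~\ref{lem:barrier} applies at $\ell_e$ and $u_e$. Almost surely on $\{X^0=x\}$, we get $\supp X\subseteq\supp x$ and
\[
 \ell_eX_b\le X_a\le u_eX_b\quad\text{for all }e=ab\in T.
\]
As $X\ne0$ and $T$ is connected, $\supp X=\supp x$ on this event. A point of $\cX$ with this support is a continuous function of its ratios along $T$. So $X\in O$ on this event if $h$ is small enough, and $X=x$ if every $r_e$ is an atom.
\end{proof}

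\begin{proof}[Proof of Corollary~\ref{cor:minimal}]
``If''. An optimal private signal exists by weak compactness. By Lemma~\ref{lem:exist} it can be taken on the frontier, and part 1 of Theorem~\ref{thm:posterior} applies.

``Only if''. Let $\mathcal P$ be the set of laws of private signals that are carried by $C$. It is nonempty, convex and weakly compact. Let $\mathcal V$ be the convex cone of maxima of finitely many linear functions on $\cX$. These are the value functions of decision problems with finitely many actions. Fix a frontier signal with likelihood vector $X$. By hypothesis,
\[
 \inf_{\varphi\in\mathcal V}\ \max_{P\in\mathcal P}\Big(\int\varphi\,dP-\E\varphi(X)\Big)\ge0.
\]
The expression is affine in each argument and continuous in $P$, so the minimax theorem \citep{Fan} allows the two operations to be exchanged. Hence a single $P\in\mathcal P$ satisfies $\int\varphi\,dP\ge\E\varphi(X)$ for all $\varphi\in\mathcal V$. By uniform approximation, this holds for all continuous convex $\varphi$. Thus $P$ dominates the frontier signal, and must be the law of $X$.

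Every frontier signal is therefore carried by $C$. Since $C$ is closed, part 2 of Theorem~\ref{thm:posterior} gives $\cN_\G^\nu\subseteq C$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:renyi}}

\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Finite R\'enyi divergences in both directions make $\pi_i$ and $\pi_j$ mutually absolutely continuous on each edge. Since $\G$ is connected, $X$ has full support almost surely.

Fix an edge $ij$ and write $U=U_{ij}$. By \eqref{eq:reverse} and \eqref{eq:renyi}, a profile $V\ge U$ meets the standard on this edge if and only if, for all $\alpha\in\mathcal A$,
\begin{equation}\label{eq:slack}
 \int_0^\infty s^{\alpha-2}(V-U)(s)\,ds\le\sigma_{ij}(\alpha),\qquad
 \int_0^\infty s^{-\alpha-1}(V-U)(s)\,ds\le\sigma_{ji}(\alpha).
\end{equation}
Almost surely, $X_i/X_j$ lies in the support of its own law. By Theorem~\ref{thm:signal}, it suffices to show, for $t\in(0,\infty)$ in that support, that $t\notin Z_{ij}$ if and only if $t<\tau_{ij}$ and $1/t<\tau_{ji}$.

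Suppose $t\notin Z_{ij}$. Then some $V\ge U$ satisfying \eqref{eq:slack} has $V-U\ge\zeta>0$ near $t$. Integrating over a small interval $[t',t'']$ with $t<t'<t''$ gives
\[
 \sigma_{ij}(\alpha)\ge\zeta\,(t''-t')\,(t'')^{-2}\,(t')^{\alpha}\quad\text{for all }\alpha\in\mathcal A.
\]
So $\tau_{ij}\ge t'>t$. An interval to the left of $t$ gives $\tau_{ji}>1/t$ in the same way.

Conversely, suppose both inequalities hold. Choose $0<\ell<t<u$ with $u<\tau_{ij}$ and $1/\ell<\tau_{ji}$. When $X_i/X_j\in(\ell,u)$, with probability $\eta$ replace $X_i$ by a random variable that takes the values $\ell X_j$ and $uX_j$ and has conditional mean $X_i$. The resulting profile $V$ satisfies $0\le V-U\le\eta$, and $V=U$ outside $(\ell,u)$. Also $V(t)>U(t)$, because the ratio falls in $(\ell,u)$ with positive probability. The two integrals in \eqref{eq:slack} are at most $\eta(u-\ell)\ell^{-2}u^\alpha$ and $\eta(u-\ell)\ell^{-1}\ell^{-\alpha}$. By the choice of $\ell$ and $u$, one small $\eta$ satisfies \eqref{eq:slack} for all $\alpha\in\mathcal A$. So $t\notin Z_{ij}$.

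Part 1 is immediate from the definition of $\tau_{ij}$. In part 2, $R_{ij}$ is finite and convex on $[1,\infty)$, with $R_{ij}(1)=1$ and right derivative $D_1(\pi_i\|\pi_j)$ at $1$. Hence $\sigma_{ij}$ extends continuously to $[1,\infty)$, with $\sigma_{ij}(1)=\rho_0-D_1(\pi_i\|\pi_j)$. If it has a zero, then $\tau_{ij}=0$. Otherwise it is bounded away from zero on bounded sets. In that case $\inf_\alpha\sigma_{ij}(\alpha)t^{-\alpha}$ is positive for $t$ below $\liminf_{\alpha\to\infty}\sigma_{ij}(\alpha)^{1/\alpha}$ and is zero for $t$ above it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The vector $X$ has full support. On an edge with $\|g(\theta_i)-g(\theta_j)\|_2=b$, the experiment is equivalent to the pair $N(0,1)$, $N(b,1)$. For $b>0$ its profile is
\[
 \Phi_0\Big(\frac b2-\frac{\ln t}{b}\Big)-t\,\Phi_0\Big(-\frac b2-\frac{\ln t}{b}\Big),
\]
where $\Phi_0$ is the standard normal distribution function, and the case $b=0$ is the limit. The derivative in $b$ is $\Phi_0'(b/2-(\ln t)/b)>0$. By \eqref{eq:contact}, under Gaussian privacy every ratio is rigid if $b=\Delta$, and none is if $b<\Delta$.

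The R\'enyi divergence in either direction is $\alpha b^2/2$ for all $\alpha\ge1$. Under each of the other two standards, both thresholds of the edge are therefore $0$ if $b=\Delta$ and $\infty$ if $b<\Delta$. The result follows from Theorem~\ref{thm:signal} and Proposition~\ref{prop:renyi}.
\end{proof}

\end{document}
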